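# Aggressive MIRA on Finite Datasets: The Perceptron Bound Becomes an Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

Aggressive MIRA (AMIRA) updates whenever a functional margin is at most $1-\epsilon$. On separable data it is known to make $O(1/\epsilon)$ updates, in whatever order the examples arrive. We show how far this rate can be improved when only $n$ distinct examples occur. Fix $B>1$, let the data lie in $d$ dimensions with radius $R$ and margin $\gamma$ satisfying $R^2/\gamma^2\le B$, and put $p=\min\{d,\lceil B\rceil-1\}$. If $B$ is not an integer, then for all $n\ge p$ and $0<\epsilon\le1$ the worst-case number of updates, over datasets and orders, is

$$\Theta\left(\min\left\{\frac1\epsilon,\ n^p\log^{p-1}\Big(2+\frac1{\epsilon n^p}\Big)\right\}\right),$$

with constants depending only on $B$. For integer $B$ we prove the same rate up to a factor $O(\log^{p-1}2n)$, which disappears outside a narrow range of $\epsilon$. The upper bounds also cover $k$-best multiclass AMIRA, with $n$ counting constraints.

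## 1. Introduction

The Perceptron makes at most $R^2/\gamma^2$ updates on separable data (Novikoff, 1962), but it promises nothing about its final margin. Zhao & Huang (2013) obtained such a promise with AMIRA, which lies between MIRA (Crammer & Singer, 2003) and Passive-Aggressive learning, or PA (Crammer et al., 2006). They proved that AMIRA reaches a margin of $\frac{1-\epsilon}{2-\epsilon}\gamma$ within $\frac{2-\epsilon}{\epsilon}\frac{R^2}{\gamma^2}$ updates. Their bound holds for every order of presentation, and it makes no use of the size of the dataset.

Faster rates are known for projection methods on finitely many constraints. Linear convergence under favorable selection rules goes back to Agmon (1954) and Motzkin & Schoenberg (1954). Evron et al. (2023) prove it in terms of $R^2/\gamma^2$ for cyclic and uniformly random orders. However, an online stream need not follow such an order, and neither does training with nested active sets (Panagiotakopoulos & Tsampouka, 2011).

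For unrestricted orders, the closest work is that of Güntürk & Thao (2023). They bound the number of long steps in products of projections onto finitely many subspaces by a polylogarithm. Its exponent grows with the number of subspaces, and its constant depends on the angles between them. Bauschke & Tung (2026) extend the accompanying summability theorem to polyhedral cones. To our knowledge, no earlier result determines how the number of updates depends jointly on $n$ and $\epsilon$.

We find that this dependence is governed by the Perceptron bound, which appears as an exponent (Table 1). Write

$$\Psi_p(n,\epsilon)=\min\Big\{\frac1\epsilon,\ n^p\log^{p-1}\Big(2+\frac1{\epsilon n^p}\Big)\Big\}.$$

Throughout, $B>1$, $0<\epsilon\le1$, and $\log$ has base two. Implied constants depend only on $B$ unless stated otherwise.

*Table 1. Worst case of AMIRA over separable streams with $R^2/\gamma^2\le B$ and at most $n$ distinct examples, for $n,d\ge p$. The bound of Zhao & Huang is $O(1/\epsilon)$ in every row.*

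| range of $B$ | $p$ | updates when $\epsilon\le n^{-p-1}$ | examples that suffice to force $\Omega(1/\epsilon)$ updates |
|---|---|---|---|
| $(1,2]$ | 1 | $\Theta(n)$ | $O(\epsilon^{-1})$ |
| $(2,3]$ | 2 | $\Theta(n^2\log(1/\epsilon))$ | $O(\epsilon^{-1/2})$ |
| $(3,4]$ | 3 | $\Theta(n^3\log^2(1/\epsilon))$ | $O(\epsilon^{-1/3})$ |
| $(p,p+1]$ | $p$ | $\Theta(n^p\log^{p-1}(1/\epsilon))$ | $O(\epsilon^{-1/p})$ |

Our contributions, all for separable data with $R^2/\gamma^2\le B$, are these:

1. We prove that in any order AMIRA makes at most $n^q(10\log(4B/\epsilon))^{q-1}$ updates, where $q=\lceil B\rceil-1$ (Theorem 1). No angle or condition number enters the bound.
2. We prove the bound $O(\Psi_p)$ with $p=\min\{d,\lfloor B\rfloor\}$, by controlling how often the path of the weight vector changes direction (Theorem 2).
3. For every positive integer $p<B$ and every $n\ge p$, we construct a stream in $\mathbb R^p$ that forces $\Omega(\Psi_p)$ updates (Theorem 3).
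4. For non-integer $B$ these bounds match at every $n\ge p$ and $\epsilon$. In particular, $\Theta(\epsilon^{-1/p})$ distinct examples are then necessary and sufficient for the $O(1/\epsilon)$ rate to be attained. Theorem 4 also states what we obtain at integers.

The lower bound uses the freedom to choose the order. Section 3.5 contrasts this with epochs that visit each distinct example once.

## 2. The Algorithm

We first put the binary and multiclass algorithms in a common form, and then describe a run as a path.

### 2.1. Binary and Multiclass AMIRA

In the binary case, replace each example $(\mathbf x,y)$ by the constraint vector $y\mathbf x$. In the multiclass case, the constraint vectors are the differences $\mathbf\Phi(\mathbf x,y)-\mathbf\Phi(\mathbf x,z)$ between the feature vectors of the correct label and of each wrong label.

Let $X$ be the set of constraint vectors in the stream. We assume that $|X|\le n$, that $X$ spans at most $d$ dimensions, and that some unit vector $\mathbf u$ satisfies

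$$\|\mathbf x\|\le R,\qquad \mathbf u\cdot\mathbf x\ge\gamma>0\quad(\mathbf x\in X),\qquad R^2/\gamma^2\le B.$$

> **Algorithm 1** AMIRA$_\epsilon$ (Zhao & Huang, 2013)
>
> Start from $\mathbf w=\mathbf 0$. For each example in the stream:
> 1. Let $Z$ consist of its candidate constraint vectors with $\mathbf w\cdot\mathbf x\le1-\epsilon$.
> 2. If $Z\neq\emptyset$, project $\mathbf w$ onto $\{\mathbf w':\mathbf w'\cdot\mathbf x\ge1\text{ for all }\mathbf x\in Z\}$.

For $k$-best AMIRA the candidates come from the $k$ highest-scoring wrong labels. For binary AMIRA there is one candidate, and the update is

$$\mathbf w\leftarrow\mathbf w+\frac{1-\mathbf w\cdot\mathbf x}{\|\mathbf x\|^2}\,\mathbf x.\tag{1}$$

PA makes the same update whenever $\mathbf w\cdot\mathbf x<1$. To cover all these algorithms, call a **run** any finite sequence of such projections, starting at $\mathbf 0$, in which each $Z\subseteq X$ is nonempty and consists of vectors with $\mathbf w\cdot\mathbf x<1$. Rescaling the data rescales the weights inversely, so we take $R=1$.

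### 2.2. The Path of the Weight Vector

Let $\mathbf w^t$ be the weight vector before update $t$. The KKT conditions give

$$\mathbf w^{t+1}-\mathbf w^t=\sum_{\mathbf x\in Z}\eta_{\mathbf x}\mathbf x,\qquad\eta_{\mathbf x}\ge0,$$

with $\mathbf w^{t+1}\cdot\mathbf x=1$ whenever $\eta_{\mathbf x}>0$. We call these vectors **active** in update $t$. The **step** is $\tau_t=\sum_{\mathbf x}\eta_{\mathbf x}>0$. Thus $\mathbf w^{t+1}-\mathbf w^t=\tau_t\bar{\mathbf x}^t$, where $\bar{\mathbf x}^t$ is a convex combination of the active vectors with positive weights. An update is **long** if $\tau_t\ge\epsilon$.

**Lemma 1** (Zhao & Huang, 2013)**.** *The total step $\Lambda=\sum_t\tau_t$ of a run is at most $2B$. Every AMIRA$_\epsilon$ update is long, as is every PA update with hinge loss at least $\epsilon$.*

*Proof.* We have $\|\mathbf w^{t+1}\|^2-\|\mathbf w^t\|^2=\tau_t\bar{\mathbf x}^t\cdot(\mathbf w^{t+1}+\mathbf w^t)\le2\tau_t$. The final weight vector therefore satisfies $(\gamma\Lambda)^2\le(\mathbf u\cdot\mathbf w)^2\le\|\mathbf w\|^2\le2\Lambda$, which gives the first claim. For the second, $\tau_t\ge\tau_t\|\bar{\mathbf x}^t\|^2=1-\mathbf w^t\cdot\bar{\mathbf x}^t\ge\epsilon$. □

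Put $s_t=\tau_1+\dots+\tau_t$ and identify update $t$ with the interval $(s_{t-1},s_t]$. Let $\mathbf f$ equal $\bar{\mathbf x}^t$ on this interval and $\mathbf 0$ outside $(0,\Lambda]$. The path

$$\mathbf w(s)=\int_0^s\mathbf f$$

is 1-Lipschitz and satisfies $\mathbf w(s_t)=\mathbf w^{t+1}$.

A **block** is an interval $I=(s_t,s_{t'}]$ with $t<t'$, and $|I|$ is its length. A vector is active in a block if it is active in one of the block's updates. The **hull** of several blocks is the smallest block containing them.

**Lemma 2.** *If $\mathbf x$ is active in updates $t<t'$, then some $\mathbf x'$ active in $(s_t,s_{t'}]$ has $\mathbf x\cdot\mathbf x'<0$.*

*Proof.* The displacement $\mathbf w(s_{t'})-\mathbf w(s_t)$ is orthogonal to $\mathbf x$. It is a positive combination of the vectors active in the block, and $\mathbf x$ is one of them. □

## 3. Convergence Analysis

Lemma 2 says that repeated use of one constraint produces an obtuse pair. We will show that repeated use of a pair produces a triple, and so on, while the margin limits the length of these tuples. Both upper bounds follow this plan, with different definitions of a tuple being used.

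### 3.1. A Counting Lemma

**Lemma 3.** *Let $p$ and $G$ be positive integers. Suppose that some updates are designated as counted, and that a relation "block $I$ supports tuple $\sigma$" is defined for tuples of at least two vectors of $X$. Assume:*

*(a) If $\mathbf x$ is active in counted updates $t<t'$, then $(s_t,s_{t'}]$ supports some pair $(\mathbf x,\mathbf x')$.*

*(b) If $G$ disjoint blocks support $\sigma$, then some block inside their hull supports an extension $(\sigma,\mathbf x)$.*

*(c) No block supports a tuple of length $p+1$.*

*Then there are at most $n^pG^{p-1}$ counted updates.*

*Proof.* Let $N_j$ be the largest number of disjoint blocks that support a single tuple of length $j$. Split such a family, from left to right, into $\lfloor N_j/G\rfloor$ groups of $G$ blocks and a remainder. The groups have disjoint hulls, and the tuple has at most $n$ extensions. By (b), $\lfloor N_j/G\rfloor\le nN_{j+1}$, so

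$$N_j+1\le G(nN_{j+1}+1).$$

Since $N_{p+1}=0$, induction gives $nN_2+1\le(Gn)^{p-1}$.

Now apply (a) to consecutive counted updates in which a given $\mathbf x$ is active. There can be at most $nN_2+1$ such updates. Every update has an active vector, so summing over $\mathbf x\in X$ completes the proof. □

### 3.2. An Explicit Bound

For a tuple $\sigma=(\mathbf x_1,\dots,\mathbf x_j)$ define

$$\mathbf v_\sigma=\sum_{i=1}^j\mathbf x_i,\qquad\kappa_\sigma=\frac{j-\|\mathbf v_\sigma\|^2}{2},\qquad e_\sigma(s)=\mathbf v_\sigma\cdot\mathbf w(s)-j.$$

Here $\kappa_\sigma$ measures how much shorter $\mathbf v_\sigma$ is than a sum of orthonormal vectors, and $e_\sigma$ is the total slack of the $j$ constraints. We will measure slack relative to $\kappa_\sigma$, which keeps the bound uniform even when $\kappa_\sigma$ is tiny.

**Lemma 4.** *Suppose $\kappa_\sigma\ge0$, and let $J=(s,s']$ be a block with*

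$$|e_\sigma(s)|+|e_\sigma(s')|\le\kappa_\sigma|J|/2.\tag{2}$$

*Let $\mathbf x$ minimize $\mathbf v_\sigma\cdot\mathbf x$ among the vectors active in $J$. Call the minimum $\mu$, and put $\sigma'=(\sigma,\mathbf x)$. Then*

$$\kappa_{\sigma'}\ge\kappa_\sigma-\mu\ge\kappa_\sigma/2,$$

*and $|e_{\sigma'}(s_t)|\le\kappa_{\sigma'}|J|$ for some update $t$ in $J$.*

*Proof.* The slope of $e_\sigma$ on $J$ is $\mathbf v_\sigma\cdot\mathbf f\ge\mu$, so Eq. 2 gives $\mu\le\kappa_\sigma/2$. Expanding $\|\mathbf v_\sigma+\mathbf x\|^2$ and using $\|\mathbf x\|\le1$ gives $\kappa_{\sigma'}\ge\kappa_\sigma-\mu$.

For $r\in J$, the same bound on the slope gives

$$e_\sigma(s)+\mu(r-s)\le e_\sigma(r)\le e_\sigma(s')-\mu(s'-r).$$

Hence

$$|e_\sigma(r)|\le\big(\kappa_\sigma/2+\max\{0,-\mu\}\big)|J|\le(\kappa_\sigma-\mu)|J|\le\kappa_{\sigma'}|J|.$$

Take an update $t$ in $J$ in which $\mathbf x$ is active. Then $\mathbf x\cdot\mathbf w(s_t)=1$, so $e_{\sigma'}(s_t)=e_\sigma(s_t)$. □

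**Theorem 1** (explicit update bound)**.** *Let $q=\lceil B\rceil-1$. Under the assumptions of Section 2.1, every run has at most*

$$n^q\Big(10\log\frac{4B}{\epsilon}\Big)^{q-1}$$

*long updates.*

*Proof.* Count the long updates. Say that $I$ supports $\sigma$ if $\kappa_\sigma>0$, $|I|\ge\epsilon$, and $|e_\sigma(s_t)|\le\kappa_\sigma|I|$ for some update $t$ in $I$. Let $L=\lfloor\log(4B/\epsilon)\rfloor$ and $G=9L+1$. We check the conditions of Lemma 3 with $p=q$.

(a) Take $\sigma=(\mathbf x)$ and $J=(s_t,s_{t'}]$. Then $|J|\ge\epsilon$, $\kappa_\sigma\ge0$, and $e_\sigma$ vanishes at both ends of $J$. So Lemma 4 applies. By Lemma 2 we have $\mu<0$, and hence $\kappa_{\sigma'}>0$.

(b) The lengths of the blocks lie in $[\epsilon,2B]$, which is covered by $L$ ranges $[\ell,2\ell)$ with $\ell=\epsilon,2\epsilon,4\epsilon,\dots$. Ten of the $G$ blocks fall in the same range. Let $s$ and $s'$ be the points witnessing support in the first and last of these ten. The other eight lie between them, so $J=(s,s']$ has length at least $8\ell$, and

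$$|e_\sigma(s)|+|e_\sigma(s')|\le4\kappa_\sigma\ell\le\kappa_\sigma|J|/2.$$

By Lemma 4, $J$ supports an extension of $\sigma$.

(c) This is Novikoff's argument. If $\sigma$ has length $j$ and $\kappa_\sigma>0$, then

$$(j\gamma)^2\le(\mathbf u\cdot\mathbf v_\sigma)^2\le\|\mathbf v_\sigma\|^2<j.$$

Thus $j<B$, and so $j\le q$. □

### 3.3. Changes of Direction

Theorem 1 pays for every scale between $\epsilon$ and $2B$. To get the sharp logarithm, we will pay only when the path changes direction. For distinct $o,s\in(0,\Lambda]$, let

$$\mathbf a(o,s)=\frac{\mathbf w(s)-\mathbf w(o)}{s-o}$$

be the average of $\mathbf f$ between them.

Fix $\delta\in(0,1)$. An interval $J\subseteq(0,\Lambda]\setminus\{o\}$ is **unsteady** for $o$ if $\{\mathbf a(o,s):s\in J\}$ has diameter greater than $\delta$. The point $o$ is **$H$-calm** if it does not have $H$ pairwise disjoint unsteady intervals.

The next lemma is a vector-valued relative of the fluctuation bounds for ergodic averages (Kalikow & Weiss, 1999). Its proof uses standard tools: multiscale flatness of curves (Jones, 1990), a John–Nirenberg (1961) estimate, and two shifted dyadic grids (see Mei, 2003).

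**Lemma 5.** *There is $\alpha>0$, depending only on $\delta$, such that for every integer $H\ge1$ all points of $(0,\Lambda]$ outside a set of measure at most $48\Lambda2^{-\alpha H}$ are $H$-calm.*

*Proof.* Choose $\eta=2^{-b}\le\delta/104$, with $b$ an integer.

1. **Two grids.** For $\xi\in\{0,1/3\}$, the intervals $2^j\big([0,1)+i+(-1)^j\xi\big)$ with $i,j\in\mathbb Z$ form a nested dyadic grid. At length $\lambda=2^j$, the endpoints of one grid are at distance at least $\lambda/3$ from those of the other. So a closed segment shorter than $\lambda/3$ lies in an interval of length $\lambda$ of at least one grid.

   A *top cell* is a grid interval that meets $(0,\Lambda]$ and has length in $(3\Lambda,6\Lambda]$. Each grid has at most two. A *cell* is an interval of the same grid contained in a top cell.

2. **Marked cells.** Work in one grid, and let $\mathbf f_Q$ be the average of $\mathbf f$ over $Q$. Call $Q$ *bent* if it has a subcell $Q'$ of length $\eta|Q|$ with $\|\mathbf f_{Q'}-\mathbf f_Q\|>\eta$.

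   Define *turning* cells from the top down. Top cells are turning. Any other cell $Q$ is turning if $\|\mathbf f_Q-\mathbf f_P\|>\eta$, where $P$ is the smallest turning cell strictly containing $Q$. A cell is *marked* if it is bent or turning.

   Put $V(P)=\int_P\|\mathbf f-\mathbf f_P\|^2\le|P|$. For disjoint subcells $Q_i$ of $P$,

   $$V(P)-\sum_iV(Q_i)\ge\sum_i|Q_i|\,\|\mathbf f_{Q_i}-\mathbf f_P\|^2.\tag{3}$$

   Fix a cell $Q_0$. Its maximal turning subcells have total length at most $|Q_0|$. Apply Eq. 3 to each turning cell in $Q_0$ and its maximal proper turning subcells. The left sides telescope, so the remaining turning cells in $Q_0$ have total length at most $\eta^{-2}|Q_0|$.

   Next, let $V_i$ be the sum of $V$ over the subcells of $Q_0$ of length $2^{-i}|Q_0|$. By Eq. 3, $V_i$ is nonincreasing, and the bent cells of that length have total length at most $\eta^{-3}(V_i-V_{i+b})$. The sum over $i$ is at most $b\eta^{-3}|Q_0|$. Therefore

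   $$\sum_{\text{marked }Q\subseteq Q_0}|Q|\le A|Q_0|,\qquad A=1+\eta^{-2}+b\eta^{-3}.\tag{4}$$

3. **An exponential moment.** Let $\nu(o)$ be the number of marked cells of this grid that contain $o$. For a top cell $Q_0$, the integral $\int_{Q_0}\binom{\nu}{i}$ is the sum of $|Q_i|$ over all marked chains $Q_1\supsetneq\dots\supsetneq Q_i$ in $Q_0$. Applying Eq. 4 repeatedly bounds this by $A^i|Q_0|$. The binomial theorem then gives

   $$\int_{Q_0}\Big(1+\frac1{2A}\Big)^{\nu}\le2|Q_0|.\tag{5}$$

4. **Unsteady intervals meet marked scales.** Fix $o$. The *scale* of $s$ is the power of two in $(3|s-o|,6|s-o|]$. Call a scale *marked* if, in either grid, the cell of that length containing $o$ is marked.

   By step 1, the segment between $o$ and $s$ lies in a cell $Q$ whose length is the scale of $s$. The segment consists of whole subcells of length $\eta|Q|$ and at most two partial ones. If $Q$ is not bent, it follows that

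   $$\|\mathbf a(o,s)-\mathbf f_Q\|\le\eta+\frac{4\eta|Q|}{|s-o|}\le25\eta.$$

   Suppose that no point of an interval $J\subseteq(0,\Lambda]\setminus\{o\}$ has a marked scale. The scales occurring in $J$ are consecutive. In each grid, the cells containing $o$ at these scales therefore share their smallest turning ancestor $P$, and their averages are within $\eta$ of $\mathbf f_P$.

   So the connected set $\{\mathbf a(o,s):s\in J\}$ lies in the union of two closed balls of radius $26\eta$. Its diameter is at most $104\eta\le\delta$, and $J$ is not unsteady.

5. **Counting.** The points of scale $\lambda$ form at most two intervals, on which $\lambda/6\le|s-o|<\lambda/3$. Since $\|\partial_s\mathbf a(o,s)\|\le2/|s-o|$, the variation of $\mathbf a(o,\cdot)$ on each is less than 2. In a disjoint family of unsteady intervals, at most $2/\delta$ lie inside one such interval, and at most two others meet it.

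   Each marked scale thus accounts for at most $8/\delta$ members of the family. If $o$ is not $H$-calm, then $\nu(o)\ge\delta H/16$ in one of the grids. The top cells have total length at most $24\Lambda$. By Eq. 5 and Markov's inequality, such points lie in a set of measure at most $48\Lambda(1+\frac1{2A})^{-\delta H/16}$. □

### 3.4. The Sharp Bound

**Theorem 2** (refined update bound)**.** *Let $p=\min\{d,\lfloor B\rfloor\}$. Under the assumptions of Section 2.1, every run has $O(\Psi_p(n,\epsilon))$ long updates.*

*Proof.* Fix $g$ and $\delta$, depending only on $B$, with

$$(\lfloor B\rfloor+1)^{-1/2}<g<B^{-1/2},\qquad\delta=\frac{B^{-1/2}-g}{2(1+1/g)^{\lfloor B\rfloor}}.$$

Given a tuple $(\mathbf x_1,\dots,\mathbf x_j)$, let $\mathbf u_i$ be the component of $\mathbf u$ orthogonal to $\mathbf x_1,\dots,\mathbf x_i$, with $\mathbf u_0=\mathbf u$. Call the tuple **admissible** if $\mathbf u_{i-1}\cdot\mathbf x_i\ge g$ for every $i$.

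In an admissible tuple, the component of $\mathbf x_i$ orthogonal to its predecessors has inner product at least $g$ with $\mathbf u$. Its norm therefore lies in $[g,1]$. Normalizing these components gives orthonormal vectors $\mathbf q_1,\dots,\mathbf q_j$ with $\mathbf u\cdot\mathbf q_i\ge g$. Hence $j\le d$, and $jg^2\le1$ by Bessel's inequality. So $j\le p$.

Let $H\ge1$ be an integer. Count the updates that contain an $H$-calm point. Say that $I$ supports $\sigma$ if $\sigma$ is admissible, every vector of $\sigma$ is active in $I$, and $I$ contains an $H$-calm point. Put $G=2(H+\lceil1/\delta\rceil)+1$. We have just verified condition (c) of Lemma 3.

For (a), take $\mathbf x'$ from Lemma 2. The pair $(\mathbf x,\mathbf x')$ is admissible, because $\mathbf u\cdot\mathbf x\ge\gamma>g$ and

$$\mathbf u_1\cdot\mathbf x'=\mathbf u\cdot\mathbf x'-\frac{(\mathbf u\cdot\mathbf x)(\mathbf x\cdot\mathbf x')}{\|\mathbf x\|^2}\ge\gamma.$$

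The block contains update $t'$, so it supports this pair.

For (b), let $G$ disjoint blocks support $\sigma=(\mathbf x_1,\dots,\mathbf x_j)$. We proceed in two steps.

1. **Find a direction nearly orthogonal to $\sigma$.** Let $I$ be the shortest block and let $o\in I$ be $H$-calm. At least $H+\lceil1/\delta\rceil$ blocks lie on one side of $I$. Discard the $\lceil1/\delta\rceil$ nearest ones. The rest are at distance at least $|I|/\delta$ from $o$, and one of them, say $J$, is not unsteady. Fix $s\in J$ and put $\mathbf a=\mathbf a(o,s)$.

   For each $i$ there are $s'\in I$ and $s''\in J$ with $\mathbf x_i\cdot\mathbf w(s')=\mathbf x_i\cdot\mathbf w(s'')=1$. Thus

   $$|\mathbf x_i\cdot\mathbf a(o,s'')|=\frac{|\mathbf x_i\cdot(\mathbf w(s')-\mathbf w(o))|}{|s''-o|}\le\delta.$$

   Since $\|\mathbf a-\mathbf a(o,s'')\|\le\delta$, we obtain $|\mathbf x_i\cdot\mathbf a|\le2\delta$.

2. **Extract a new vector.** Put $S_i=\sum_{l\le i}|\mathbf q_l\cdot\mathbf a|$. Expanding $\mathbf x_i$ in $\mathbf q_1,\dots,\mathbf q_i$ gives $g|\mathbf q_i\cdot\mathbf a|\le2\delta+S_{i-1}$. By induction, $2\delta+S_j\le2\delta(1+1/g)^j\le B^{-1/2}-g$. Therefore

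   $$\mathbf u_j\cdot\mathbf a=\mathbf u\cdot\mathbf a-\sum_{i\le j}(\mathbf u\cdot\mathbf q_i)(\mathbf q_i\cdot\mathbf a)\ge\gamma-S_j\ge g.$$

   The vector $\mathbf a$ is a convex combination of vectors active in the hull of the blocks. One of them, say $\mathbf x$, has $\mathbf u_j\cdot\mathbf x\ge g$. The hull then supports $(\sigma,\mathbf x)$.

Lemma 3 now bounds the counted updates. Each uncounted long update occupies length at least $\epsilon$ in the exceptional set of Lemma 5. So the number of long updates is at most

$$n^pG^{p-1}+\frac{96B}{\epsilon}\,2^{-\alpha H}.$$

Choose $H=\big\lceil\alpha^{-1}\log\big(2+\frac1{\epsilon n^p}\big)\big\rceil$. The first term is $O\big(n^p\log^{p-1}(2+\frac1{\epsilon n^p})\big)$, and the second is at most $96Bn^p$. Lemma 1 supplies the other bound in $\Psi_p$, namely $2B/\epsilon$. □

### 3.5. About the Order of Examples

For comparison, we adapt the usual linear-convergence argument (cf. Evron et al., 2023) to AMIRA run in epochs.

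**Proposition 1.** *If each epoch presents each distinct example exactly once, binary AMIRA makes at most $n(1+4B\ln(2B/\epsilon))$ updates.*

*Proof.* Consider an epoch that starts at $\mathbf w$ and contains an update. Let $v=\max_{\mathbf x\in X}(1-\mathbf w\cdot\mathbf x)$. The point $\mathbf w+(v/\gamma)\mathbf u$ satisfies every constraint, so no update increases the distance to it. All later iterates are thus within $2v/\gamma$ of $\mathbf w$. Taking inner products with $\mathbf u$ shows that the remaining total step is at most $2Bv$.

During the epoch, the violation $v$ falls below $\epsilon$. The epoch's total step is therefore at least $\max\{v-\epsilon,\epsilon\}\ge v/2$. Each such epoch multiplies the remaining total step by at most $1-\frac1{4B}$. That total starts at most $2B$, and it is at least $\epsilon$ while any update remains. □

## 4. Worst-Case Datasets

We build the lower bound in two stages. First, $p$ slightly obtuse examples produce the logarithmic factor. Then scaled copies of them form a counter that repeats this behavior $\Omega(n^p)$ times.

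Fix an integer $1\le p<B$, and choose $c\in(0,\frac1{2p}]$ so small that

$$p(1+c)^2\le B\big(1-(p-1)c\big).\tag{6}$$

Let $\mathbf b_1,\dots,\mathbf b_p\in\mathbb R^p$ be unit vectors with all pairwise inner products equal to $-c$. They exist because this Gram matrix is positive definite.

Every example will have label $+1$ and the form $\mathbf b_j/\theta$ with $1\le\theta\le1+c$. The unit vector along $\sum_j\mathbf b_j$ has inner product $\sqrt{(1-(p-1)c)/p}$ with each $\mathbf b_j$. By Eq. 6, any set of these examples has $R^2/\gamma^2\le B$.

### 4.1. A Cascade on $p$ Examples

Fix thresholds $\theta_1,\dots,\theta_p\in[1,1+c]$ and define the residuals $r_j=\theta_j-\mathbf w\cdot\mathbf b_j$. The example $\mathbf b_j/\theta_j$ triggers an update exactly when $r_j\ge\epsilon\theta_j$, and in particular when $r_j\ge2\epsilon$. By Eq. 1 the update adds $r_j\mathbf b_j$ to $\mathbf w$. Its effect on the residuals is

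$$r_i\leftarrow r_i+cr_j\quad(i\ne j),\qquad r_j\leftarrow0.\tag{7}$$

Let Settle$(j)$ be the procedure that repeatedly presents the first of $\mathbf b_1/\theta_1,\dots,\mathbf b_j/\theta_j$ that triggers an update, until none does. It terminates by Lemma 1, and it keeps nonnegative residuals nonnegative.

**Lemma 6.** *Let $K\ge0$ be an integer. If all residuals are nonnegative and $r_j\ge2\epsilon c^{-2K}$, then Settle$(j)$ makes at least $F(j,K)=\sum_{i=0}^{j-1}\binom Ki$ updates.*

*Proof.* The residual $r_j$ cannot decrease until index $j$ is updated. So index $j$ is updated at some time, with residual at least $2\epsilon c^{-2K}$. This proves the claim when $j=1$ or $K=0$.

Otherwise we use induction on $K$. Just after that update, Eq. 7 gives $r_{j-1}\ge2\epsilon c^{-2K+1}$. The procedure next runs as Settle$(j-1)$, which makes at least $F(j-1,K-1)$ updates. One of them is on index $j-1$ with residual at least $2\epsilon c^{-2K+1}$, so afterwards $r_j\ge2\epsilon c^{-2(K-1)}$.

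What remains is a new call of Settle$(j)$, which makes at least $F(j,K-1)$ updates. Pascal's identity gives $F(j-1,K-1)+F(j,K-1)=F(j,K)$. □

### 4.2. A Counter on $n$ Examples

For an integer $m\ge1$, put $h_j=(c/(2m))^j$. Algorithm 2 gives each direction $m$ possible thresholds, so it uses at most $pm$ distinct examples.

> **Algorithm 2** The counter stream
>
> For each $(z_1,\dots,z_p)\in\{0,\dots,m-1\}^p$ in lexicographic order:
> 1. Set $\theta_i=1+z_ih_i$ for every $i$.
> 2. If this tuple was reached by incrementing a digit $j<p$, present $\mathbf b_j/\theta_j$.
> 3. Run Settle$(p)$.

Resetting a digit lowers its threshold, which can leave that constraint satisfied. The update in line 2 pushes the weight vector back across all such thresholds.

**Lemma 7.** *If $h_p\ge2\epsilon$, then every call in line 3 starts with all residuals nonnegative and $r_p\ge h_p$.*

*Proof.* At the first call $\mathbf w=\mathbf 0$, and all residuals equal 1.

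Suppose a call has ended with nonnegative residuals, and digit $j$ is incremented next. Relative to the new thresholds,

$$r_i\ge0\ \ (i<j),\qquad r_j\ge h_j,\qquad r_i\ge-mh_i\ge-ch_j/2\ \ (i>j).$$

If $j=p$, we are done. Otherwise line 2 triggers an update, since $h_j\ge2\epsilon$. By Eq. 7 it leaves $r_i\ge0$ for $i\le j$, and $r_i\ge ch_j/2=mh_{j+1}\ge h_p$ for $i>j$. □

**Theorem 3** (lower bound)**.** *Let $p$ be an integer with $1\le p<B$. For every $n\ge p$ and $0<\epsilon\le1$, there is a stream in $\mathbb R^p$ with at most $n$ distinct examples and $R^2/\gamma^2\le B$ on which binary AMIRA$_\epsilon$ makes $\Omega(\Psi_p(n,\epsilon))$ updates.*

*Proof.* Put $\epsilon_0=\frac12(c/2)^p$. If $\epsilon>\epsilon_0$, then $\Psi_p=O(1)$ and one update suffices. Otherwise take

$$m=\min\Big\{\Big\lfloor\frac np\Big\rfloor,\ \Big\lfloor\Big(\frac{\epsilon_0}{\epsilon}\Big)^{1/p}\Big\rfloor\Big\},\qquad K=\Big\lfloor\frac{\log(\epsilon_0/(\epsilon m^p))}{2\log(1/c)}\Big\rfloor.$$

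Then $m\ge1$, $K\ge0$, and $h_p=2\epsilon_0/m^p\ge2\epsilon c^{-2K}$. By Lemmas 6 and 7, Algorithm 2 forces at least

$$m^pF(p,K)=\Omega\big(m^p(K+1)^{p-1}\big)$$

updates. There are two cases.

1. If $m=\lfloor(\epsilon_0/\epsilon)^{1/p}\rfloor$, then $m^p\ge2^{-p}\epsilon_0/\epsilon=\Omega(1/\epsilon)$.
2. If $m=\lfloor n/p\rfloor$, then $n/(2p)\le m\le n$, and

$$K+1\ge\max\Big\{1,\frac{\log(\epsilon_0/(\epsilon n^p))}{2\log(1/c)}\Big\}=\Omega\Big(\log\Big(2+\frac1{\epsilon n^p}\Big)\Big).$$

In both cases the number of updates is $\Omega(\Psi_p)$. □

### 4.3. Matching the Bounds

**Theorem 4** (worst-case rate of AMIRA)**.** *Fix $B>1$. Let $p=\min\{d,\lceil B\rceil-1\}$, $n\ge p$, and $0<\epsilon\le1$. Let $U$ be the largest number of updates of binary AMIRA$_\epsilon$ on a separable stream in $\mathbb R^d$ with at most $n$ distinct examples and $R^2/\gamma^2\le B$.*

1. *If $B$ is not an integer, or if $d<B$, then $U=\Theta(\Psi_p(n,\epsilon))$.*
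2. *If $B$ is an integer and $d\ge B$, then $U=\Omega(\Psi_p)$ and $U=O(\Psi_p\log^{p-1}2n)$. Moreover, $U=\Theta(\Psi_p)$ when $\epsilon\ge n^{-p}$. The same holds when $\epsilon\le n^{-p-\beta}$ for a fixed $\beta>0$, with constants that also depend on $\beta$.*

*Proof.* Theorem 3 gives all the lower bounds. In case 1 we have $p=\min\{d,\lfloor B\rfloor\}$, so Theorem 2 gives the upper bound.

In case 2 we have $p=\lceil B\rceil-1$. The general upper bound follows from Lemma 1, Theorem 1, and

$$\log\frac{4B}\epsilon\le\log(4B)+p\log n+\log\Big(2+\frac1{\epsilon n^p}\Big).$$

If $\epsilon\ge n^{-p}$, then $\Psi_p=1/\epsilon$ and Lemma 1 suffices. If $\epsilon\le n^{-p-\beta}$, the last logarithm is at least $\beta\log n$, so it absorbs the term $p\log n$. □

We note four consequences.

1. In case 1, $U=\Omega(1/\epsilon)$ holds exactly when $n=\Omega(\epsilon^{-1/p})$. The rate of Zhao & Huang is tight from that size on, and it is not tight for $n=o(\epsilon^{-1/p})$.
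2. The rate jumps just after each integer. In three or more dimensions, and for $\epsilon\le n^{-4}$, it is $\Theta(n^2\log(1/\epsilon))$ at $B=3$ but $\Theta(n^3\log^2(1/\epsilon))$ at $B=3.01$.
3. The same rates hold for the number of rounds in which PA has hinge loss at least $\epsilon$. Those updates are long, and PA agrees with AMIRA on the counter stream.
4. The upper bounds hold for $k$-best AMIRA for every $k$. With $M$ classes, take $n$ to be $M-1$ times the number of distinct examples. The lower bound applies already for $M=2$, where the constraint vectors $\pm(\mathbf x,-\mathbf x)$ reproduce the binary problem up to scale.

## 5. Conclusions and Future Work

We have given upper and lower bounds on the number of AMIRA updates on finite separable datasets presented in arbitrary order. For a fixed non-integer bound $B$ on $R^2/\gamma^2$, they match up to constants for all $n\ge p$ and $0<\epsilon\le1$. The Perceptron bound limits how deeply repeated updates can be nested, and a counter built from slightly obtuse vectors attains that depth.

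Two questions remain open. When $B$ is an integer with $3\le B\le d$, our bounds can differ by a polylogarithmic factor in the range $\epsilon=n^{-p-o(1)}$. We have also treated $B$ as fixed, and we do not determine the rate when $B$ grows with $n$ or $1/\epsilon$.
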